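# ASYNCHRONOUS AVERAGE COST Q-LEARNING CAN SIMULATE ANY O.D.E.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that tabular Q-learning for the average cost control problem can have arbitrary dynamics when its entries share a common stepsize. Given a Lipschitz ODE on a compact set, we construct an irreducible Markov decision process on which a few Fourier amplitudes of the learned value function follow that ODE, to any accuracy, on time windows of any prescribed length. The data may come from a single trajectory with uniformly random actions, the state-action frequencies are as close to uniform as desired, and the Borkar–Meyn stability condition holds. We obtain (i) instances in which the greedy action displays the simulated trajectory; (ii) instances with a chaotic ODE, and instances that run any finite automaton; (iii) the exact order of the sampling imbalance at which this behavior begins. The algorithm converges if the imbalance is below $1/(8H+4)$, where $H$ is a worst-case hitting time, while each construction needs only a constant multiple of $1/H$.

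**Key words.** stochastic approximation, ODE method, asynchronous algorithms, Q-learning, average cost, averaging, universality

**AMS subject classifications.** 62L20, 93E35, 90C40, 34C29

## 1. Introduction

This paper concerns the recursion

$$
Q_{n+1}(x_n,a_n)=Q_n(x_n,a_n)+\alpha(n)\Big[c(x_n,a_n)+\min_{a'}Q_n(x_n',a')-Q_n(x_n,a_n)-Q_n(o)\Big], \tag{1.1}
$$

in which all other entries of the table $Q_n$ are left unchanged. Here $(x_n,a_n)$ is a state-action pair of a finite Markov decision process with cost $c$, the state $x_n'$ has the transition law $p(x_n,\cdot,a_n)$, and $o$ is a fixed reference pair. This is the asynchronous form of the average cost Q-learning algorithm in Borkar and Meyn [8, section 3.4] and in [1]. If the pairs are sampled with frequencies $\mu(x,a)$, the associated ODE is

$$
\dot Q=h(Q):=D\big[\mathcal TQ-Q-Q(o)\mathbf 1\big],\qquad D=\operatorname{diag}(\mu), \tag{1.2}
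$$

where $\mathcal TQ(x,a)=c(x,a)+\sum_{x'}p(x,x',a)\min_{a'}Q(x',a')$.

The synchronous algorithm is treated in [8] for both tapering and nonvanishing stepsizes. The asynchronous one is treated there only for tapering stepsizes, with each entry indexing the stepsize by its own update count. These local clocks replace $D$ by a multiple of the identity [7], and the algorithm then converges; see [1], and [16] for a full proof of stability. With a constant stepsize the clocks have no effect and $D$ cannot be removed. The same is true of any tapering stepsize shared by all entries.

We ask *which dynamics are possible for* (1.2). There are reasons to expect very few. The equilibrium is unique and does not depend on $D$. The only nonlinearity is concave, monotone, and nonexpansive, and the offset is a single scalar. In the discounted problem the update frequencies do not affect convergence at all [15].

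Our main result is that, up to an arbitrarily small error, all dynamics are possible. This remains so when the fluid model of [8] is stable and $\mu$ is arbitrarily close to uniform.

The idea is as follows. A cycle of $N$ states carries traveling waves, with frequency of order $1/N$ and damping of order $1/N^2$. Under uniform sampling the offset does not excite them. A ripple of size $1/N$ in $\mu$ feeds the offset into selected waves, with a strength comparable to the damping. The offset in turn reads a decision state, whose value is a concave function $g$ of the wave coefficients. If only odd harmonics are used, then on average they respond only to the odd part $\frac12(g(z)-g(-z))$. The odd part of a concave function is essentially arbitrary, and so is the averaged equation for the amplitudes.

The closest earlier work is that of Antrobius and Zhang [3]. They show that the linear ODE of differential TD learning can be unstable without local clocks, in an example whose frequencies differ by a factor above 22. As in their example, we adjust holding probabilities so that the weighted generator is cyclic. Convergence of that algorithm for a small offset gain is proved in [6], and the need for local clocks in a variant of Q-learning is shown in [11]. These results concern whether convergence holds, and do not describe the range of possible behavior. Realization theorems in the spirit of ours go back to Smale [14] for competing species, and are known for replicator learning in games [2]. We know of none for a single tabular learner in a fixed environment.

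The main results are stated in section 2 and applied in section 3. The remaining proofs are in section 4.

## 2. Main results

We write $\|\cdot\|$ for the max norm, $|\cdot|$ for the Euclidean norm, and $\phi_t$ for the flow of (1.2). Action sets may depend on the state. A *model* consists of the decision process, the pair $o$, and a strictly positive law $\mu$. Its *imbalance* is

$$\varepsilon=1-\min\mu/\max\mu .$$

For a randomized stationary policy $w$ and a state $x$, let $H(w,x)$ be the largest, over initial pairs, of the expected first time $n\ge1$ at which the state is $x$. Set

$$H=\sup_w\min_xH(w,x).$$

We assume that $H<\infty$. By compactness of the set of policies, this is equivalent to the unichain assumption of [8]. The ODE (1.2) then has a unique equilibrium $Q^*$, and $Q^*(o)$ is the optimal average cost [1].

Two sampling schemes are allowed, and our results hold for both unless stated otherwise.

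**(IS)** The pairs $(x_n,a_n)$ are independent with law $\mu$.

**(ST)** The data form a single trajectory, $x_{n+1}=x_n'$, under a fixed randomized stationary policy. The pairs form an irreducible chain with invariant law $\mu$.

The stepsizes are deterministic, nonincreasing, and in $(0,1]$. They satisfy one of the following.

**(TS)** $\sum\alpha(n)=\infty$ and $\sum\alpha(n)^2<\infty$.

**(CS)** $\alpha(n)\equiv\alpha$.

The stability condition of [8] is stated in terms of $h_\infty(Q)=\lim_{r\to\infty}h(rQ)/r$, which here is (1.2) with zero costs.

**(A1)** The origin is asymptotically stable for the fluid model $\dot Q=h_\infty(Q)$.

### 2.1. Universality of the ODE

Index the coordinates of $\mathbb R^m$ by $J=\{1,3,\dots,2m-1\}$. The ODE to be simulated is $\dot y=F(y)$ on $\mathbb R^J_+$. Its flow is denoted $\Phi_s$, and we assume the following.

**(F)** $F_j(y)=(G_j(y)-j^2)y_j$, where $G$ is Lipschitz and vanishes outside a bounded set.

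This is only a normalization. Given any Lipschitz field $F^0$ on a compact subset of $\mathbb R^m$, translate the set into the open orthant, put $G_j=F^0_j/y_j+j^2$ on it, and extend $G$.

Our models have a ring of states $\mathbb Z_N$ and two further states, $x_{\rm r}$ and $x_{\rm d}$. The simulated variables are Fourier amplitudes of the value function estimate:

$$
\rho_j(Q)=\Big|\frac1N\sum_{x\in\mathbb Z_N}\min_aQ(x,a)\,e^{-2\pi\mathrm ijx/N}\Big|,\qquad j\in J .
$$

Every $y\in\mathbb R_+^J$ is represented. Indeed, let $Q^y$ equal $2\sum_jy_j\cos(2\pi jx/N)$ on the ring and zero elsewhere. For $N>4m$ we have $\rho(Q^y)=y$ and $\|Q^y\|\le2\sqrt m\,|y|$.

**THEOREM 2.1.** *Assume* (F). *There is $b<\infty$, depending only on $F$, with the following property. For any $T,\eta>0$ there is $\Gamma<\infty$ such that, for every sufficiently large $N$, some model with $N+2$ states and some $\tau\ge16$ satisfy:*

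(i) *The costs lie in $[-1,1]$, every stationary policy gives an irreducible chain, and $\mu$ is the invariant law under uniformly random actions. Moreover, $H\le3N$ and $\varepsilon\le\Gamma/N$.*

(ii) *For every table $Q$ and all $s\geq 0$,*
$$\|\phi_{\tau s}(Q)\|\le b\,(1+e^{-s/4}\|Q\|).$$
*In particular,* (A1) *holds.*

(iii) *For every table $Q$ and $0\le s\le T$,*
$$\big|\rho(\phi_{\tau s}(Q))-\Phi_s(\rho(Q))\big|\le\eta\,(1+\|Q\|).$$

Since $b$ does not depend on $\eta$, the bound (iii) can be restarted at any point of a solution, with a uniformly small error. The simulation therefore continues for all time, in the sense of approximation on every window. We do not claim a conjugacy of flows, and the number of actions grows with the accuracy.

### 2.2. Universality of the algorithm

Let $t(n)=\sum_{l<n}\alpha(l)$. Let $\mathcal E_n$ be the event that

$$
\big|\rho(Q_{n'})-\Phi_{(t(n')-t(n))/\tau}(\rho(Q_n))\big|\le\eta\quad\text{whenever }0\le t(n')-t(n)\le\tau T .
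$$

**THEOREM 2.2.** *Assume* (F), *and fix $T,\eta,r>0$. The models of Theorem 2.1 can be chosen so that the following hold.*

(i) *Under* (TS), *for any $Q_0$, almost surely $\mathcal E_n$ holds for all large $n$ and $\limsup\|Q_n\|\le b'$. The constant $b'$ depends only on $F$.*

(ii) *There are $C,\kappa>0$, independent of the stepsizes, such that under* (TS) *or* (CS), *for $\|Q_0\|\le r$ and $\bar n\le\infty$,*
$$\mathsf P(\mathcal E_n\text{ for all }n\le\bar n)\ge1-C\sum_{n\le\bar n}e^{-\kappa/\alpha(n)} .$$

Thus under (TS) the simulation is valid on every window with probability at least $1-C'\sum\alpha(n)^2$. Under (CS) it is valid with high probability for a number of steps exponential in $1/\alpha$.

### 2.3. Convergence for small imbalance

The models above have $\varepsilon\le3\Gamma/H$. The next result shows that this order cannot be reduced.

**THEOREM 2.3.** *Consider any model with*
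$$\varepsilon<\frac1{8H+4}.$$
*Then* (1.2) *and its fluid model are globally exponentially stable. Under* (TS), *$Q_n\to Q^*$ almost surely. Under* (CS) *and* (IS), *$\limsup_n\mathsf E\|Q_n-Q^*\|^2=O(\alpha)$ as $\alpha\downarrow0$.*

The relaxation time of a chain can be of order $H^2$, as it is on the ring. The theorem thus tolerates an imbalance much larger than the decay rate of the balanced ODE.

## 3. Applications

### 3.1. The greedy action

The simulated trajectory can be seen in the decisions that the algorithm recommends. The following is proved in section 4.3.

**PROPOSITION 3.1.** *In Theorem 2.2 the model can be chosen so that each action $a$ at $x_{\rm d}$ carries a label $y(a)\in\mathbb R^J_+$ with the following property. Under* (TS), *almost surely, for all large $n$ every minimizer $a$ of $Q_n(x_{\rm d},\cdot)$ satisfies $|y(a)-\rho(Q_n)|\le\eta$.*

### 3.2. Iterated maps and chaos

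Maps can be simulated by adding a clock and a memory register, a device due to Branicky [9].

**PROPOSITION 3.2.** *Let $\Psi:\mathbb R^k\to[0,1]^k$ be Lipschitz, and let $\eta>0$. There is $\Gamma<\infty$ such that, for all large $N$, some model satisfying Theorem 2.1* (i), (ii) *has the following properties. There are a compact set $\mathcal S$ of tables, a continuous $\mathbb R^k$-valued function $Y$ of the table, and a continuous $\iota:[0,1]^k\to\mathcal S$ with $Y\circ\iota=\mathrm{id}$, such that:*

(i) *For a continuous $\vartheta:\mathcal S\to[-\frac18,\frac18]$, the map $\mathcal R(Q)=\phi_{\tau(1-\vartheta(Q))}(Q)$ sends $\mathcal S$ into itself, and*
$$\|Y(\mathcal RQ)-\Psi(Y(Q))\|\le\eta .$$

(ii) *Under* (TS), *if $Q_0=\iota(y)$, then with probability at least $1-C\sum\alpha(n)^2$ there are times $0=n_0<n_1<\cdots$ with $\tau/2\le t(n_{l+1})-t(n_l)\le2\tau$ and*
$$\|Y(Q_{n_{l+1}})-\Psi(Y(Q_{n_l}))\|\le\eta,\qquad l\ge0 .$$

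*Proof.* Use variables $\chi=|\chi|e^{2\pi\mathrm i\vartheta}\in\mathbb C$ and $y,y'\in\mathbb R^k$. Let $\beta_1,\beta_2\ge0$ be smooth functions on $\mathbb R/\mathbb Z$ with integral one, supported in $(\frac14,\frac12)$ and $(\frac12,\frac34)$, respectively. Consider

$$
\dot\chi=(2\pi\mathrm i+1-|\chi|)\chi,\qquad \dot y'=\nu\beta_1(\vartheta)(\Psi(y)-y'),\qquad \dot y=\nu\beta_2(\vartheta)(y'-y),
$$

where $5e^{-\nu}\le\frac12\min(\eta,1)$. This field is Lipschitz on the forward invariant compact set $\{\frac12\le|\chi|\le\frac32\}\times[-1,2]^{2k}$. After a translation, which we suppress, it extends to a field satisfying (F).

Let $\Sigma$ be the part of that set where $|\vartheta|\le\frac18$. Starting in $\Sigma$, the flow first copies $\Psi(y)$ into $y'$ and then copies $y'$ into $y$. At all times in $[1-\vartheta,\,1-\vartheta+\frac1{16}]$ the solution lies in the interior of $\Sigma$, and its $y$-component is within $5e^{-\nu}$ of the initial value of $\Psi(y)$. By compactness, its distance from $\partial\Sigma$ at these times is at least some $\eta_1>0$.

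Let $Y$ and $\vartheta$ be the corresponding coordinates of $\rho(Q)$, and let $\iota(y)=Q^{(1,y,y)}$. Choose $r$, independent of $N$, bounding $\|\iota(y)\|$, and set

$$\mathcal S=\Big\{Q:\rho(Q)\in\Sigma,\ \sup_{t\ge0}\|\phi_t(Q)\|\le b(1+r)\Big\}.$$

Apply Theorems 2.1 and 2.2 with $T=2$ and a tolerance so small that the errors, on $\mathcal S$ and in $\mathcal E_n$, are below $\min(\eta_1,\eta/2)$. This gives (i).

For (ii), let $n_{l+1}$ be the first $n$ with $t(n)\ge t(n_l)+\tau(1-\vartheta(Q_{n_l}))$. The overshoot is at most $1\le\tau/16$. On $\bigcap_n\mathcal E_n$, induction gives $\rho(Q_{n_l})\in\Sigma$ and the stated bound. ∎

**COROLLARY 3.3.** *There are models satisfying* (A1), *with arbitrarily small imbalance, for which $\mathcal R$, restricted to a compact forward invariant set, has the full shift on two symbols as a topological factor.*

*Proof.* Let $I_0=[0.1,0.4]$ and $I_1=[0.6,0.9]$. Take $k=1$, $\eta<0.1$, and $\Psi$ with $\Psi(0.1)=\Psi(0.9)=0$ and $\Psi(0.4)=\Psi(0.6)=1$.

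Call a path in $\mathcal S$ *crossing* if $Y$ takes on it a value below $0.1$ and a value above $0.9$. The path $\iota$ is crossing. For each $i$, a crossing path has a subpath along which $Y$ stays in $I_i$ and joins its endpoints. The image of this subpath under $\mathcal R$ is again crossing.

Intersecting nested parameter intervals shows that each binary sequence $(i_l)$ is realized by some $Q$ with $Y(\mathcal R^lQ)\in I_{i_l}$ for all $l$. The set of all such $Q$ is compact and forward invariant, and the itinerary map on it is continuous and onto. ∎

### 3.3. Finite automata and the critical imbalance

Let $\pi$ be any map of a finite set into itself. Assign disjoint closed subintervals of $[0,1]$ to its elements. On the interval of an element $i$, let $\Psi$ equal the midpoint of the interval of $\pi(i)$. For $\eta$ less than half the length of each interval, Proposition 3.2 (ii) says that the noisy algorithm (1.1) iterates $\pi$ forever without an error, with probability at least $1-C\sum\alpha(n)^2$.

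Taking $\pi$ to be the identity gives any number of coexisting long-run behaviors. Taking $\pi$ to exchange two elements gives the following.

**COROLLARY 3.4.** *There is an absolute constant $\Gamma_0$, and there are models satisfying* (A1) *with $H$ arbitrarily large and $\varepsilon\le\Gamma_0/H$, with the following property. Under* (TS), *from a suitable $Q_0$, the sequence $Q_n$ fails to converge with probability at least $1-C\sum\alpha(n)^2$.*

*Proof.* The values $Y(Q_{n_l})$ alternate between two disjoint closed intervals, and $\varepsilon\le\Gamma/N\le3\Gamma/H$. Theorem 2.3 forces $8H+4\ge N/\Gamma$, so $H\to\infty$ with $N$. ∎

The critical imbalance is therefore of exact order $1/H$. We have not determined the best constant.

## 4. Derivations

In sections 4.1–4.3 we assume (F) and, without loss of generality, $T\ge2$.

### 4.1. The ring model

Identify $\mathbb C^J$ with $\mathbb R^{2m}$. Write $\langle\ell,z\rangle=\operatorname{Re}\sum_j\bar\ell_jz_j$ and $[z]=(|z_j|)_{j\in J}$. Call a function *polyhedral* if it is the minimum of a finite list of affine functions.

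**LEMMA 4.1.** *Let $\psi:\mathbb R^{2m}\to\mathbb R$ be odd, Lipschitz, and compactly supported, and let $\delta>0$. There is a polyhedral $\tilde g$ such that*
$$\big|\tfrac12(\tilde g(z)-\tilde g(-z))-\psi(z)\big|\le\delta\quad\text{for all }z .$$

*Proof.* Differences of polyhedral functions form a vector space. This space is closed under minima, and hence maxima, because

$$\min(g_1-g_2,\,g_3-g_4)=\min(g_1+g_4,\,g_3+g_2)-(g_2+g_4).$$

Let $L>0$ be a Lipschitz constant of $\psi$ in the max norm, and let $P$ be a finite $\delta/(2L)$-net of its support. For the positive and negative parts $\psi^\pm$, the functions

$$\tilde\psi^\pm(z)=\max\Big(0,\ \max_{z'\in P}\big(\psi^\pm(z')-L\|z-z'\|\big)\Big)$$

belong to this space and satisfy $\psi^\pm-\delta\le\tilde\psi^\pm\le\psi^\pm$. Thus $\tilde\psi^+-\tilde\psi^-=g_1-g_2$ is within $\delta$ of $\psi$, with $g_1,g_2$ polyhedral. The polyhedral function $\tilde g(z)=g_1(z)+g_2(-z)$ has the same odd part as $g_1-g_2$. ∎

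Apply the lemma, with $\delta$ to be chosen later, to

$$\psi(z)=-\sum_{j\in J}j^{-1}G_j([z])\operatorname{Im}z_j. \tag{4.1}$$

Choose $\gamma\geq1$ so large that $\tilde g=\gamma g$, where

$$g(z)=\min_{a\in A}\{c_a+\langle\ell_a,z\rangle\},\qquad|c_a|\le1,\qquad\sum_j|\ell_{aj}|\le1 .$$

Then $g$ is 1-Lipschitz and $|g(z)|\le1+|z|$.

Let $N>4m$ and $\omega=2\pi/N$, with $2m\gamma\omega\le\frac14$. For $x\in\mathbb Z_N$ define

$$
d(x)=1+2\gamma\omega\sum_{j\in J}\cos(j\omega x),\qquad p_a(x)=\frac1N\Big(1+\operatorname{Re}\sum_{j\in J}\bar\ell_{aj}e^{-\mathrm ij\omega x}\Big),\qquad I(x)=\sum_{a\in A}p_a(x).
$$

Each $p_a$ is a probability vector, and $\frac34\le d\le\frac54$. For a large integer $M$, the model is as follows.

(a) The state $x_{\rm r}$ has one action, with cost 0 and weight 1, leading to $x_{\rm d}$. This pair is $o$.

(b) The state $x_{\rm d}$ has action set $A$. Action $a$ has cost $c_a$ and weight 1, and leads to the ring state $x$ with probability $p_a(x)$.

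(c) The ring state $x$ has $M$ identical actions, each with cost 0 and weight $d(x)$. The chain moves to $x+1$ with probability $1/(2d(x))$. It leaves the ring with probability $I(x)/(Md(x))$, and in that case goes to $x_{\rm r}$ with probability $1/|A|$ and to $x_{\rm d}$ otherwise. With the remaining probability it stays at $x$.

Let $\mu$ be the weights divided by their sum $Z$, and put $\tau=4Z/\omega^2$.

We verify Theorem 2.1 (i). Irreducibility is clear. Under the given weights, the flow from $x$ to $x+1$ is $M/2$. The flow from $x$ out of the ring is $I(x)$, which equals the flow from $x_{\rm d}$ to $x$. Since $\sum_xI(x)=|A|$, inflow and outflow both equal $1$ at $x_{\rm r}$ and $|A|$ at $x_{\rm d}$. Weights are constant across the actions at each state, so $\mu$ is invariant under uniformly random actions.

Next, $\varepsilon\le4m\gamma\omega$, so we may take $\Gamma=8\pi m\gamma$. If departures from the ring are suppressed, the expected time to reach the ring state $0$ is at most $2+\sum_x2d(x)=2N+2$. This expectation is continuous in $1/M$, uniformly over policies. Hence $H\le3N$ for large $M$.

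We now rescale time in (1.2) so that the weights take the place of $\mu$. Put

$$v(x)=\min_aQ(x,a),\qquad q_a=Q(x_{\rm d},a),\qquad u=Q(o).$$

The $M$ entries at a ring state $x$ solve the same scalar linear equation with the same forcing. So $v(x)$ also solves it, and

$$0\le Q(x,a)-v(x)\le2e^{-t/2}\|Q(0)\| . \tag{4.2}$$

The reduced table $(v,q,u)$ therefore satisfies a closed system. Apart from a term of size $O(M^{-1}\|(v,q,u)\|)$ in the first equation, this system is

$$
\begin{aligned}
\dot v(x)&=\tfrac12\big(v(x+1)-v(x)\big)-d(x)u,\\
\dot q_a&=c_a+\textstyle\sum_xp_a(x)v(x)-q_a-u,\\
\dot u&=\min_aq_a-2u .
\end{aligned}\tag{4.3}
$$

### 4.2. Averaging

We first study (4.3), writing $Q=(v,q,u)$. The letter $K$ denotes constants depending only on $F$. The letter $C$, and the constants in $O(\cdot)$, may also depend on $T$ and $\gamma$, but not on $N$ or on the solution. We take $N$ large.

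Let $z_k=N^{-1}\sum_xv(x)e^{-\mathrm ik\omega x}$ and $z=(z_j)_{j\in J}$, so that $\rho=[z]$. With $\lambda_k=\frac12(e^{\mathrm ik\omega}-1)$,

$$\dot z_0=-u,\qquad\dot z_j=\lambda_jz_j-\gamma\omega u\quad(j\in J). \tag{4.4}$$

For $k\notin\{0\}\cup\pm J$ we have $\dot z_k=\lambda_kz_k$. Also $\sum_xp_a(x)v(x)=z_0+\langle\ell_a,z\rangle$. Define

$$
e_a=q_a-z_0-c_a-\langle\ell_a,z\rangle,\qquad f=u-z_0-g(z),\qquad W=4\|e\|+2|f|+|u|,
$$

and $\zeta_j=z_j-\gamma\omega z_0$. The definitions and (4.4) give

$$|z_0+g(z)|\le W,\qquad\dot\zeta_j=\lambda_j(\zeta_j+\gamma\omega z_0). \tag{4.5}$$

We use the slow time $s=\omega^2t/4$, which is the variable $s$ of Theorem 2.1. A prime denotes $d/ds$, and function arguments below refer to slow time. Put $\Lambda=1+|z(0)|+W(0)$.

**LEMMA 4.2.** *For $0\le s\le T$, we have $|\zeta|+|z_0|+W\le C\Lambda$, $|z-\zeta|\le C\omega\Lambda$, and*
$$W(s)\le e^{-s/(2\omega^2)}W(0)+C\omega\Lambda . \tag{4.6}$$

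*Proof.* Write $\min_aq_a=z_0+g(z)+e_*$, where $|e_*|\le\|e\|$. Then (4.3) and (4.4) give, almost everywhere,

$$\dot e_a=-e_a-\langle\ell_a,\dot z\rangle,\qquad\dot f=-f+e_*-\tfrac d{dt}g(z),\qquad\dot u=-u-f+e_* .$$

Consequently

$$\dot W\le-\|e\|-|f|-|u|+6|\dot z|\le-W/4+C\omega(|z|+W).$$

We have $|z_0|\le1+|z|+W$ and $|z-\zeta|\le C\omega|z_0|$. For large $N$ it follows that $|z_0|\le2(1+|\zeta|+W)$ and $\dot W\le-W/8+C\omega(1+|\zeta|)$. With $\bar\zeta(s)=1+\sup_{[0,s]}|\zeta|$, this yields

$$W(s)\le e^{-s/(2\omega^2)}W(0)+C\omega\bar\zeta(s).$$

Since $\operatorname{Re}\lambda_j\le0$ and $|\lambda_j|\le j\omega/2$, (4.5) gives $|\zeta|'\le C|z_0|\le C(\bar\zeta+W(0))$. Gronwall's lemma now gives $\bar\zeta(T)\le C\Lambda$, and the assertions follow. ∎

**LEMMA 4.3.** *For $0\le s\le T$,*
$$\big|[z(s)]-\Phi_s([z(0)])\big|\le KTe^{KT}\delta+C\omega\Lambda .$$

*Proof.* We use first-order averaging [13], keeping track of the dependence on $\Lambda$. Since $4\lambda_j/\omega^2=2\mathrm ij/\omega-j^2+O(\omega)$, (4.5) and Lemma 4.2 give

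$$\zeta_j'=\frac{2\mathrm ij}\omega\zeta_j-j^2\zeta_j-2\mathrm ij\gamma\,g(\zeta)+O(W+\omega\Lambda).$$

Let $R_\theta z=(e^{\mathrm ij\theta}z_j)_{j\in J}$ and $\xi(s)=R_{-2s/\omega}\zeta(s)$. Then $\xi'=B(2s/\omega,\xi)+O(W+\omega\Lambda)$, where

$$B_j(\theta,\xi)=-j^2\xi_j-2\mathrm ij\,e^{-\mathrm ij\theta}\,\tilde g(R_\theta\xi).$$

By (4.6), the error term has integral $O(\omega\Lambda)$ over $[0,T]$. The function $B$ is $2\pi$-periodic in $\theta$ and Lipschitz in $\xi$, with constant $C$. Also $|\xi'|\le C\Lambda$, so $\xi$ changes by $O(\omega\Lambda)$ during one period, which has length $\pi\omega$. Freeze $\xi$ on each complete period, and bound the last incomplete period directly. This gives

$$\xi(s)=z(0)+\int_0^s\bar B(\xi(s'))\,ds'+O(\omega\Lambda),\qquad\bar B(\xi)=\frac1{2\pi}\int_0^{2\pi}B(\theta,\xi)\,d\theta .$$

Every $j\in J$ is odd, so $R_{\theta+\pi}=-R_\theta$ and $e^{-\mathrm ij(\theta+\pi)}=-e^{-\mathrm ij\theta}$. Hence $\bar B$ is unchanged if $\tilde g$ is replaced by its odd part. It changes by at most $K\delta$ if that odd part is replaced by $\psi$. Now $[R_\theta\xi]=[\xi]$, and for $j,k\in J$,

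$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ij\theta}\operatorname{Im}(e^{\mathrm ik\theta}\xi_k)\,d\theta=\frac{\xi_j}{2\mathrm i}\,1\{j=k\}.$$

It follows from (4.1) that $|\bar B-B^*|\le K\delta$, where

$$B^*_j(\xi)=(G_j([\xi])-j^2)\xi_j .$$

The field $B^*$ has Lipschitz constant $K$. Its solution $\xi^*$ from $z(0)$ satisfies $[\xi^*(s)]=\Phi_s([z(0)])$. Gronwall's lemma bounds $|\xi-\xi^*|$ by $KTe^{KT}\delta+C\omega\Lambda$. Finally, $[\xi]=[\zeta]$ and $|z-\zeta|\le C\omega\Lambda$. ∎

*Proof of Theorem 2.1.* The parameters are chosen in the order $\delta,\gamma,N,M$. Choose $\delta$ with $KTe^{KT}\delta\le\min(1,\eta/4)$; this determines $\gamma$.

Let $V=|z|+W$, and let $v^\perp$ be the part of $v$ formed by the modes outside $\{0\}\cup\pm J$. The definitions give

$$V\le K(1+\|Q\|),\qquad\|Q\|\le K(1+V)+\|v^\perp\| . \tag{4.7}$$

For large $N$, Lemma 4.3 and (4.7) show that (4.3) satisfies (iii) with $\eta/2$ in place of $\eta$.

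By (F), $|\Phi_s(y)|\le e^{-s}|y|+K$. Lemmas 4.2 and 4.3 then give

$$V(s)\le(e^{-s}+C\omega)V(0)+K+C\omega,\qquad0\le s\le1 .$$

Take $N$ so large that $C\omega\le\frac18$. Then $V(1)\le\frac12V(0)+K$, and iteration gives $V(s)\le K(1+2^{-s}V(0))$ for all $s\geq0$.

The component $v^\perp$ evolves under a Markov semigroup, so $\|v^\perp(s)\|\le\|v^\perp(0)\|\le K\|Q(0)\|$. For $|k|\le N/2$ we have $\operatorname{Re}\lambda_k=-\sin^2(k\omega/2)\le-(k\omega/\pi)^2$. Hence, for $s\ge1$,

$$\|v^\perp(s)\|\le\|Q(0)\|\sum_{k\ne0}e^{-4k^2s/\pi^2}\le Ke^{-s/3}\|Q(0)\| .$$

By (4.7), solutions of (4.3) satisfy $\|Q(s)\|\le b_0(1+e^{-s/3}\|Q(0)\|)$, where $b_0$ depends only on $F$.

It remains to restore the term of order $1/M$. Fix $N$, and choose $s_1\geq1$, depending only on $b_0$, with $b_0e^{-s_1/3}\le\frac12e^{-s_1/4}$. By Gronwall's lemma, that term changes the solution on $[0,\max(T,s_1)]$ by at most $C_NM^{-1}(1+\|Q(0)\|)$. For large $M$ we obtain (iii), and the reduced table satisfies

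$$\|Q(s_1)\|\le e^{-s_1/4}\|Q(0)\|+b_0+1,\qquad\sup_{s\le s_1}\|Q(s)\|\le(b_0+1)(1+\|Q(0)\|).$$

Iterating these bounds and using (4.2) gives the inequality in (ii).

The fluid solution from $Q$ is $\lim_{r\to\infty}\phi_t(rQ)/r$. At time $\tau s$ its norm is thus at most $be^{-s/4}\|Q\|$, which proves (A1). ∎

Since $W$ is a Lipschitz function of the table, the same comparison and (4.6) show that, for large $M$,

$$W(\phi_{\tau s}(Q))\le C\omega(1+\|Q\|),\qquad1\le s\le2 . \tag{4.8}$$

### 4.3. The stochastic recursion

The next lemma is a version of standard tracking estimates [5, 8, 12]. It holds for any model.

**LEMMA 4.4.** *Fix a model, a sampling scheme, $L\ge2$, and $\delta>0$. Let $\mathcal G_n$ be the event that*
$$\|Q_{n'}-\phi_{t(n')-t(n)}(Q_n)\|\le\delta(1+\|Q_n\|)\quad\text{whenever }0\le t(n')-t(n)\le L .$$
*There are $C,\kappa>0$, independent of $n$, $Q_0$, and the stepsizes, such that $\mathsf P(\mathcal G_n^c)\le Ce^{-\kappa/\alpha(n)}$.*

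*Proof.* Constants here may depend on the model and $L$. By enlarging $C$, we may assume that $\alpha(n)$ is small.

The triples $\Xi_l=(x_l,a_l,x_l')$ form a finite irreducible Markov chain on their support, with invariant law $\pi$. We have $Q_{l+1}=Q_l+\alpha(l)h(Q_l,\Xi_l)$, where each $h(\cdot,\sigma)$ is Lipschitz and $h=\sum_\sigma\pi(\sigma)h(\cdot,\sigma)$. Put

$$S_\sigma(n')=\sum_{l=n}^{n'-1}\alpha(l)\big(1\{\Xi_l=\sigma\}-\pi(\sigma)\big).$$

Poisson's equation writes each term in parentheses as a bounded martingale difference plus a bounded telescoping difference. Because $\alpha$ is nonincreasing, the latter contributes $O(\alpha(n))$ to $S_\sigma$. On the window, $\sum\alpha(l)^2\le L\alpha(n)$. For fixed $\delta'>0$, the maximal Azuma inequality therefore gives $\max_{\sigma,n'}|S_\sigma(n')|\le\delta'$ outside an event of probability at most $Ce^{-\kappa/\alpha(n)}$.

On every sample path, Gronwall's lemma gives $\|Q_l\|\le C(1+\|Q_n\|)$ on the window. Hence $\|Q_{l+1}-Q_l\|\le C\alpha(l)(1+\|Q_n\|)$ there. Outside the exceptional event, summation by parts yields

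$$\Big\|\sum_{l=n}^{n'-1}\alpha(l)\big(h(Q_l,\Xi_l)-h(Q_l)\big)\Big\|\le C\delta'(1+\|Q_n\|),$$

with $C$ independent of $\delta'$. The Euler discretization error is at most $C\alpha(n)(1+\|Q_n\|)$. A final application of Gronwall's lemma proves the claim when $\delta'$ is small. ∎

Under (TS), $\sum_n e^{-\kappa/\alpha(n)}<\infty$. So for each $L$ and $\delta$, almost surely $\mathcal G_n$ holds for all large $n$.

*Proof of Theorem 2.2.* Put

$$b'=(b+1)(2b+3),\qquad r'=(b+1)\big(1+\max(r,2b+2)\big)+1 .$$

Apply Theorem 2.1 with tolerance $\eta_0=\eta/(2+2r')$. In Lemma 4.4 take $\delta=\min(\frac14,\eta_0/\sqrt m)$, and take $L\ge\tau T$ with $be^{-(L-1)/(4\tau)}\le\frac14$.

Given $n_l$, let $n_{l+1}$ be the last index with $t(n_{l+1})\le t(n_l)+L$. On $\mathcal G_{n_l}$, Theorem 2.1 (ii) gives

$$\|Q_{n_{l+1}}\|\le\tfrac12\|Q_{n_l}\|+b+1,\qquad\max_{n_l\le n\le n_{l+1}}\|Q_n\|\le(b+1)(1+\|Q_{n_l}\|).$$

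If $\mathcal G_n$ holds for all large $n$, then $\limsup\|Q_n\|\le b'<r'$. If it holds for all $n\le\bar n$, and $\|Q_0\|\le r$, then $\|Q_n\|\le r'$ for all $n\le\bar n$.

The map $\rho$ has Lipschitz constant $\sqrt m$. By Theorem 2.1 (iii), the event $\mathcal G_n\cap\{\|Q_n\|\le r'\}$ is therefore contained in $\mathcal E_n$. Both assertions now follow from Lemma 4.4. ∎

*Proof of Proposition 3.1.* Let $P=-P$ be a finite $\eta/2$-net of the ball of radius $\sqrt m(b'+1)$ in $\mathbb C^J$. Before choosing $\gamma$, add to $\tilde g$ the even polyhedral function

$$\min_{z'\in P}\big(|z'|^2-2\langle z',z\rangle\big).$$

This does not change the odd part, so the preceding proofs still apply. An action now consists of an affine function from the original list together with a point $z'\in P$. Give it the label $[z']$.

Apply Lemma 4.4, for every positive rational $\delta$, on windows of length between $\tau$ and $2\tau$ ending at $n$. Together with (4.8) and $\limsup\|Q_n\|\le b'$, this gives $\limsup W(Q_n)\le C\omega$ almost surely. For large $n$, the point $z=z(Q_n)$ also lies in the chosen ball.

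A greedy action minimizes $c_a+\langle\ell_a,z\rangle+e_a$, so $c_a+\langle\ell_a,z\rangle\le g(z)+2\|e\|$. Its point $z'$ must then satisfy

$$|z'-z|^2\le\min_{z''\in P}|z''-z|^2+2\gamma\|e\|\le\eta^2/4+C\omega .$$

For large $N$ this is at most $\eta^2$, and $|[z']-\rho(Q_n)|\le|z'-z|$. ∎

### 4.4. Small imbalance

Write $\operatorname{sp}X=\max X-\min X$. We need an interpolation inequality of Landau type. It is a stationary counterpart of the asymptotic regularity bounds of Baillon and Bruck [4] and of Bravo, Cominetti, and Pavez-Signé [10]. The proof adapts their comparison of a solution at two different times.

**LEMMA 4.5.** *Let $\mathcal U$ be continuous and nonexpansive for* $\operatorname{sp}$. *Let $X$ be a bounded solution on $(-\infty,0]$ of $\dot X=\mathcal U(X)-X+f$, with $f$ bounded and continuous. Suppose that $\operatorname{sp}(X(t)-X(t'))\le\Omega$ and $\operatorname{sp}f(t)\le\varphi$ for all $t,t'\le0$. Then*
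$$\operatorname{sp}\dot X(t)\le2\sqrt{\varphi(\Omega+\varphi)},\qquad t\le0 .$$

*Proof.* Put $k=\mathcal U(X)+f$, and let $S_1,S_2$ be independent exponential variables of mean one. Variation of constants gives $X(t)=\mathsf E\,k(t-S_1)$. By lack of memory, for $\theta\ge0$,

$$X(t)-X(t-\theta)=\mathsf E\big[(k(t-S_1)-k(t-\theta-S_2))\,1\{S_1<\theta\}\big].$$

Define $\mathcal K\beta(\theta)=\mathsf E[\beta(\theta-S_1+S_2)1\{S_1<\theta\}]$. The continuous function $\varpi(\theta)=\sup_{t\le0}\operatorname{sp}(X(t)-X(t-\theta))$ then satisfies

$$\varpi\le\Omega,\qquad\varpi(\theta)\le\mathcal K\varpi(\theta)+2\varphi(1-e^{-\theta}).$$

Direct integration shows that $\mathcal K$ fixes the function $\theta$ and sends $\theta^2$ to $\theta^2+2(1-e^{-\theta})$. For $L>0$ set

$$\beta(\theta)=\beta_0\theta-\varphi\theta^2,\qquad\beta_0=\frac{\Omega+\varphi}{L+1}+\varphi(L+1).$$

Then $\varpi-\beta\le\mathcal K(\varpi-\beta)$ and $\mathsf E\beta(L+S_2)=\Omega$.

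Let $\theta\le L$. Given that $S_1<\theta$ and $\theta-S_1+S_2>L$, the variable $\theta-S_1+S_2$ has the law of $L+S_2$. This event therefore contributes at most zero to $\mathcal K(\varpi-\beta)(\theta)$. It follows that

$$\sup_{[0,L]}(\varpi-\beta)^+\le(1-e^{-L})\sup_{[0,L]}(\varpi-\beta)^+ ,$$

so $\varpi\le\beta$ on $[0,L]$. Letting $\theta\downarrow0$ gives $\operatorname{sp}\dot X\le\beta_0$. Now take the infimum over $L$. ∎

Rescale time so that $D=\operatorname{diag}(d)$ with $1-\varepsilon\le d\le1$. Let $\mathcal D$ be the compact set of tables $\Delta$ with entries in $[0,\infty]$ and at least one zero at each state. For $\Delta\in\mathcal D$, consider

$$\dot X=D(\mathcal T_\Delta X-X)-X(o)\,d, \tag{4.9}$$

where $\mathcal T_\Delta X(x,a)=\sum_{x'}p(x,x',a)\min_{a'}\big(\Delta(x',a')+X(x',a')\big)$.

The error $Q-Q^*$ in (1.2) solves (4.9) with $\Delta(x,a)=Q^*(x,a)-\min_{a'}Q^*(x,a')$. The fluid model is the case $\Delta=0$. The right side of (4.9) is jointly continuous in $(\Delta,X)$, is uniformly Lipschitz in $X$, and vanishes at $X=0$.

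**LEMMA 4.6.** *If $\varepsilon<1/(8H+4)$, then the only bounded solution of* (4.9) *on $(-\infty,0]$ is zero.*

*Proof.* A difference of two minima lies between the smallest and largest of the termwise differences. Hence

$$\mathcal T_\Delta X-\mathcal T_\Delta X'=P_w(X-X'),$$

where $P_w$ is the transition matrix on pairs for some randomized stationary policy $w$, which depends on $X$ and $X'$. Since $I-D+DP_w$ is stochastic, the map $\mathcal U(X)=X+D(\mathcal T_\Delta X-X)$ is nonexpansive for $\operatorname{sp}$.

Taking $X'=0$ gives $r:=\mathcal T_\Delta X-X=P_wX-X$. This vector has mean zero under an invariant law of $P_w$, so $\min r\le0\le\max r$. Choose a state $x^*$ with $H(w,x^*)\le H$, and let $n^*\geq1$ be its hitting time under $w$. Optional stopping gives

$$X(x,a)=\sum_{a'}w(a'\mid x^*)X(x^*,a')-\mathsf E_{x,a}\sum_{n<n^*}r(x_n,a_n).$$

Therefore $\operatorname{sp}X\le H\operatorname{sp}r$. The sign property of $r$ also gives $(1-\varepsilon)\operatorname{sp}r\le\operatorname{sp}(Dr)$ and $\|Dr\|\le\operatorname{sp}(Dr)$.

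Now let $X$ be a bounded solution. Put $u=X(o)$ and $R=(1-\varepsilon)^{-1}\sup_{t\le0}\operatorname{sp}(Dr(t))$. Then $\operatorname{sp}X\le HR$. Since $\dot u=(Dr)(o)-d(o)u$ and $u$ is bounded, we also have $|u|\le R$.

Apply Lemma 4.5 with $f=-ud$, $\Omega=2HR$, and $\varphi=\varepsilon R$. As $Dr=\dot X+ud$, we obtain

$$(1-\varepsilon)R\le2R\sqrt{\varepsilon(2H+\varepsilon)}+\varepsilon R .$$

If $R>0$, this gives $(1-2\varepsilon)^2\le4\varepsilon(2H+\varepsilon)$. That is $\varepsilon\ge1/(8H+4)$, contrary to the hypothesis. So $R=0$. Then $\operatorname{sp}X=0$ and $X(o)=0$, whence $X=0$. ∎

*Proof of Theorem 2.3.* We claim that there is $t_0$ such that, for all $\Delta\in\mathcal D$, every solution of (4.9) satisfies

$$\|X(t)\|\le\tfrac12\sup_{[t-t_0,\,t]}\|X\|,\qquad t\ge t_0 .$$

Dividing a solution by a positive constant gives a solution for another element of $\mathcal D$. If the claim failed, there would thus be solutions $X^{(n)}$ on $[-n,0]$, with parameters in $\mathcal D$, such that $\|X^{(n)}(0)\|=1$ and $\|X^{(n)}\|\le2$. Compactness of $\mathcal D$ and the Arzelà–Ascoli theorem would produce a nonzero bounded solution on $(-\infty,0]$. This contradicts Lemma 4.6.

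The claim implies that the supremum of $\|X\|$ over $[lt_0,(l+1)t_0]$ is at most half the supremum over the preceding interval. The supremum over $[0,t_0]$ is at most a constant times $\|X(0)\|$. Hence (1.2) and the fluid model are globally exponentially stable.

Under (TS), choose $L$ so that the flow reduces $\|Q-Q^*\|$ by a factor of at least four at all times in $[L-1,L]$. Define $n_l$ as in section 4.3. For any $\delta\le\frac14$, Lemma 4.4 gives, almost surely for all large $l$,

$$\|Q_{n_{l+1}}-Q^*\|\le\tfrac12\|Q_{n_l}-Q^*\|+\delta(1+\|Q^*\|).$$

It also controls the intermediate iterates, so $\limsup\|Q_n-Q^*\|\le C\delta$ with $C$ independent of $\delta$. Letting $\delta\downarrow0$ proves convergence.

Under (IS), the noise in (1.1) is a martingale difference sequence with conditional second moment at most $C(1+\|Q_n\|^2)$. By [8, Theorem 2.3 (ii)], this property, a Lipschitz $h$, (A1), and global exponential stability imply $\limsup\mathsf E\|Q_n-Q^*\|^2=O(\alpha)$ for small constant $\alpha$. ∎
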